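\documentclass[prx,aps,twocolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\supp}{supp}
\newtcolorbox{examplebox}[1]{enhanced,breakable,colback=blue!5!white,colframe=blue!75!black,title={#1}}

\begin{document}

\title{Learning unknown stabilizer codes with three product bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown stabilizer code can be learned by fixing a measurement basis for every qubit, repeating this pattern on many codewords, and then switching to another pattern. We ask how few patterns are needed. We show that three adaptively chosen patterns and $O(\log n)$ noisy codewords identify every $n$-qubit quantum low-density parity-check (qLDPC) code whose distance exceeds its check weight, with no knowledge of its connectivity. The number of copies is optimal up to a constant, and the number three does not depend on the check weight. Both adaptivity and non-Pauli bases are needed: a Pauli learner requires $\Omega(\log n)$ patterns however many copies it has, and $m$ patterns fixed in advance require $\widetilde\Theta(n^{2/m})$ copies. The algorithm also learns a larger class of sparse codes from random codewords. For that class three is exactly the threshold: one, two and three patterns require $\widetilde\Theta(n^2)$, $\widetilde\Theta(n)$ and $\Theta(\log n)$ copies.
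\end{abstract}

\maketitle

\section{Introduction}

A stabilizer code is specified by a group of commuting Pauli operators \cite{gottesman}. In a quantum low-density parity-check (qLDPC) code this group has generators of bounded weight, with boundedly many on each qubit \cite{breuckmann}. The class contains asymptotically good codes \cite{panteleev} as well as the bivariate bicycle codes proposed for near-term memories \cite{bravyi}. It is therefore useful to be able to find out, from measurements of encoded states, which code a device implements.

Work on stabilizer learning has mostly counted copies. An $n$-qubit stabilizer state can be learned from $O(n)$ copies by Bell sampling \cite{montanaro} or by adaptive single-copy Clifford measurements \cite{bittel}. Graph states of bounded degree can be learned from $O(\log n)$ copies with single-qubit Pauli measurements \cite{ouyang}, and De Francesco has determined the dependence on the degree for nonadaptive Pauli learners \cite{defrancesco}. Leitch, Tirukkovalluri and Ouyang \cite{leitch} posed the problem of learning a code, rather than a state, from product measurements of its codewords. Their algorithm draws $m$ random Pauli measurement patterns, repeats each one $r$ times, and looks for biased parities on at most $w$ qubits, where $w$ bounds the generator weight.

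The parameters $m$ and $r$ are different resources. A repetition reruns an experiment, whereas a new pattern requires a new setting of the local rotations. The number of settings is the main figure of merit in overlapping tomography, which estimates all $w$-qubit marginals of a state. For fixed $w$ this takes $O(\log n)$ Pauli patterns \cite{cotler,bonet}, and $O(\log n)$ copies suffice if every copy gets a new pattern \cite{huang}. Hansenne et al.\ \cite{hansenne} showed that $3^w$ generic non-Pauli patterns determine all the marginals, and that this number is optimal for general states. As we will see, any such fixed scheme needs a number of copies polynomial in $n$. Thus the known methods for general qLDPC codes use either a growing number of patterns or exponentially more copies than necessary.

Here we show that both costs can be avoided. Three patterns and $O(\log n)$ copies suffice, for every fixed $w$. The first pattern measures all qubits along the same axis and, by a parity argument, finds every inclusion-minimal support of a low-weight stabilizer. The signals of other stabilizers can cancel exactly in this basis. We prove that such cancellations are controlled by the minimal supports, so that a single further pattern removes all of them and locates the remaining generators. The third pattern reads off their letters and signs. We also determine, up to logarithmic factors, how many copies are needed with fewer patterns or without adaptivity.

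Section \ref{sec:results} defines the model and states the results. The two parts of the algorithm are summarized in Sections \ref{sec:alg1} and \ref{sec:alg2}, followed by upper bounds in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:method} contains the explicit algorithms and all proofs.

\section{Main Results}\label{sec:results}

A Pauli operator is $P=\pm P_1\otimes\dots\otimes P_n$ with letters $P_i\in\{I,X,Y,Z\}$. Its support is the set of $i$ with $P_i\ne I$, and its weight is the size of its support. A stabilizer group $\cG$ is a group of commuting Pauli operators not containing $-I$, and a codeword is a state fixed by $\cG$. The distance $d$ is the least weight of a Pauli operator that commutes with $\cG$ and is not in $\pm\cG$, with $d=\infty$ if there is none. To learn the code is to output generators of $\cG$, including their signs.

\begin{definition}\label{def:sparse}
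A nonidentity stabilizer is \emph{irreducible} if it is not a product of two nonidentity stabilizers with disjoint supports. A code is \emph{$(w,D)$-sparse} if $\cG$ is generated by elements of weight at most $w$, and there is a graph $\Gamma$ on the qubits, of maximum degree at most $D$, in which every irreducible stabilizer of weight at most $w$ has connected support.
\end{definition}

Up to the value of the constants, this says that the list of all irreducible stabilizers of weight at most $w$ is a low-density generating set. The learner knows $w,D\ge2$ but does not know $\Gamma$. The word ``connected'' always refers to $\Gamma$.

\begin{lemma}\label{lem:ldpc}
Suppose a code has generators of weight at most $w$, at most $\Delta$ of them act on each qubit, and $d>w$. Then the code is $(w,w\Delta)$-sparse, and all its codewords have the same marginals on sets of at most $w$ qubits.
\end{lemma}

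For example, the $[[144,12,12]]$ bivariate bicycle code has $w=6$ and $d=12$ \cite{bravyi}. When $d\le w$, the codewords supplied could all be fixed by a light logical operator, which would then look like a check. We therefore assume that the codewords are independent and uniformly random, so that each copy is maximally mixed on the codespace. \emph{When $d>w$, all our upper bounds hold for arbitrary codewords}, which may vary from copy to copy and depend on earlier outcomes.

\begin{definition}\label{def:pattern}
A \emph{pattern} is a list $\ba=(a_1,\dots,a_n)$ of unit vectors $a_i=(x_i,y_i,z_i)$, called axes. Measuring a copy in this pattern means measuring $x_iX+y_iY+z_iZ$ on each qubit $i$, with outcome $s_i=\pm1$. In a \emph{Pauli pattern} every axis is a coordinate axis. An $m$-pattern learner uses at most $m$ distinct patterns, and may choose each one using all earlier outcomes. It is \emph{nonadaptive} if it chooses its $m$ patterns, possibly at random, before measuring.
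\end{definition}

As in Ref.~\cite{leitch}, depolarizing noise flips each outcome independently with probability $p<1/2$. We take $p$ to be known and put $\lambda=1-2p$. Unless they are displayed, $w$, $D$ and $p$ are constants in asymptotic notation, and $\widetilde\Theta$ hides powers of $\log n$.

\begin{theorem}\label{th:main}
Fix $w\ge4$, $D\ge3$ and $0\le p<1/2$. Let $N_m$ be the least number of copies with which an $m$-pattern learner learns every $(w,D)$-sparse code on $n$ qubits with probability at least $2/3$. Then
\begin{equation}
N_m=\begin{cases}
\widetilde\Theta(n^2)& m=1,\\
\widetilde\Theta(n)& m=2,\\
\Theta(\log n)& m\ge3.
\end{cases}
\end{equation}
\end{theorem}

This combines the upper bounds of Theorems \ref{th:three} and \ref{th:fixed} with the lower bounds of Theorems \ref{th:lower} and \ref{th:two}.

We first describe what a pattern reveals. The letters $A$, $C$, $L$ and $R$ denote nonempty sets of at most $w$ qubits. For a Pauli operator $P$, let $P(\ba)$ be the signed monomial obtained by replacing $X_i,Y_i,Z_i$ with $x_i,y_i,z_i$ and $I$ with $1$. In the maximally mixed codeword, $P$ has expectation $\pm1$ if $\pm P\in\cG$, and $0$ otherwise. Hence
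\begin{equation}\label{eq:W}
\mathbb E\prod_{i\in A}s_i=\lambda^{|A|}W_A(\ba),\quad
W_A(\ba)=\sum_{\substack{P\in\cG\\ \supp P=A}}P(\ba).
\end{equation}
The function $W_A$ is a multilinear form in the axes of $A$, and $|W_A(\ba)|\le1$. We write $\widehat W_A$ for the empirical mean of $\lambda^{-|A|}\prod_{i\in A}s_i$ over $r$ repetitions of a pattern.

\begin{definition}\label{def:sets}
Let $\cG_A$ be the group of stabilizers supported inside $A$, and let $\cH_A$ be the subgroup generated by those supported on proper subsets of $A$. The set $A$ is \emph{essential} if $\cG_A\ne\cH_A$, and \emph{minimal} if in addition $\cH_A=\{I\}$. A partition $A=L\sqcup R$ is a \emph{clean cut} if every minimal set inside $A$ lies in $L$ or in $R$. A set with no clean cut is a \emph{cluster}.
\end{definition}

Thus minimal sets are inclusion-minimal supports of nonidentity stabilizers. By induction on $|A|$, the stabilizers with essential supports generate every $\cG_A$, and hence $\cG$. Every $A$ is partitioned into clusters by the components of the hypergraph of minimal sets inside $A$, with uncovered qubits forming singletons. We call these the clusters of $A$.

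\begin{examplebox}{Example I: A visible and a hidden generator}
For the $[[4,2,2]]$ code, $A=\{1,2,3,4\}$ is minimal and
\[
W_A=x_1x_2x_3x_4+y_1y_2y_3y_4+z_1z_2z_3z_4 .
\]
This equals $1/3$ when every axis is $(1,1,1)/\sqrt3$. Now take
\begin{equation}\label{eq:gadget}
\cG=\langle -Z_1Z_2,\;X_1Y_2X_3Z_4\rangle .
\end{equation}
The only minimal set is $\{1,2\}$. The set $A$ is essential, its clusters are $\{1,2\},\{3\},\{4\}$, and
\[
W_A=(x_1y_2-y_1x_2)\,x_3\,z_4 .
\]
The second generator is invisible whenever $a_1=a_2$. Even when it is visible, $X_3Z_4$ cannot be told from $Z_3X_4$ if $a_3=a_4$.
\end{examplebox}

\subsection{Algorithm 1 Summary}\label{sec:alg1}

Algorithm 1 chooses the patterns. It rests on the fact that the factorization in Example I is general.

An \emph{extension at $A$} is a stabilizer group $\cK\supseteq\cH_A$ such that every element of $\cK\setminus\cH_A$ has support exactly $A$. It is determined by the form
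\begin{equation}
E_\cK(\ba)=\sum_{P\in\cK\setminus\cH_A}P(\ba).
\end{equation}
Both $\cH_A$ and $\cG_A$ are extensions, and we write $E_A$ for the form of $\cG_A$.

\begin{lemma}\label{lem:structure}
From the minimal sets inside $A$ alone, one can compute a list $\cL_A$ of at most $2^{9|A|}$ multilinear forms in the axes of $A$, with integer coefficients and including $0$, such that:
\begin{enumerate}
\item[(a)] $E_\cK\in\cL_A$ for every extension $\cK$ at $A$.
\item[(b)] If $A$ is minimal, it is the support of exactly one or three stabilizers.
\item[(c)] If $A$ is essential but not minimal, then $\cH_A$ is generated by stabilizers with minimal supports, and
\begin{equation}\label{eq:factor}
E_A=\prod_{C}F_C,\qquad F_C\in\cL_C\setminus\{0\},
\end{equation}
where $C$ runs over the clusters of $A$.
\end{enumerate}
\end{lemma}

Part (b), and the possible values $1,2,4$ of the index $[\cG_A:\cH_A]$, are known from the study of local unitary equivalence \cite{vandennest,gross}. For us the main point is Eq.~\eqref{eq:factor}. It lets the learner keep $E_A$ away from zero \emph{without knowing $A$}, by treating each cluster separately.

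Put $\eta=2^{-44}D^{-4}$. A pattern \emph{separates} $A$ if $|F(\ba)-F'(\ba)|\ge\eta^{|A|}$ for all distinct $F,F'\in\cL_A$. The next two lemmas provide such patterns.

\begin{lemma}\label{lem:smallball}
Let $F$ be a nonzero multilinear form with integer coefficients in $q$ independent, uniformly random unit vectors of $\mathbb R^3$. For $0<\gamma\le1$,
\begin{equation}
\Pr(|F|<\gamma)\le\min\Big\{2^q\sqrt\gamma,\;\gamma\big(1+\ln\tfrac1\gamma\big)^{q-1}\Big\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:separate}
Given the minimal sets and any family of connected sets of size at most $w$, one can find a pattern that separates every set in the family, in expected time $D^{O(w)}n$.
\end{lemma}

Running times count arithmetic operations on real numbers. The three patterns are as follows.
\begin{enumerate}
\item Measure every qubit along $(1,1,1)/\sqrt3$. An odd number of signs cannot sum to zero, so this finds all minimal sets, and hence all clusters.
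\item Use a pattern that separates all clusters. Accept $A$ if $W_A\ne W_LW_R$ for every clean cut of $A$. This accepts all essential sets, and only connected sets.
\item Use a pattern that separates all accepted sets.
\end{enumerate}

\begin{examplebox}{Example II: Algorithm 1}
Take many blocks of the form \eqref{eq:gadget}, with the qubits shuffled. The first pattern finds the pair $\{1,2\}$ of each block, but not its qubits $3$ and $4$. The second makes $x_1y_2-y_1x_2$ nonzero and so finds the whole block, although it may happen to have $a_3=a_4$. The third gives qubits $3$ and $4$ suitably different axes and determines all the letters.
\end{examplebox}

\subsection{Algorithm 2 Summary}\label{sec:alg2}

Algorithm 2 reconstructs the code from the data of one or more patterns $\ba^b$. It processes the sets $A$ in order of size, so $\cH_A$ is already known when $A$ is reached. Subtracting the contribution of $\cH_A$ from $\widehat W_A$ leaves an estimate of $E_A$. If the estimate is small the algorithm declares $\cG_A=\cH_A$, and otherwise it selects the extension that fits best.

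\begin{lemma}\label{lem:decode}
Suppose every estimate $\widehat W_A$ is accurate to $\gamma/10$, and that for every essential $A$ and every extension $\cK\ne\cG_A$ at $A$,
\begin{equation}\label{eq:gap}
\max_b|E_A(\ba^b)-E_\cK(\ba^b)|\ge\gamma .
\end{equation}
Then Algorithm 2 with threshold $\gamma$ outputs generators of $\cG$.
\end{lemma}

\subsection{Upper Bounds on the Number of Copies}\label{sec:upper}

\begin{theorem}\label{th:three}
Algorithms 1 and 2 learn any $(w,D)$-sparse code with probability at least $1-\delta$, using three patterns and
\begin{equation}
N=\lambda^{-2w}D^{O(w)}\ln(n/\delta)
\end{equation}
copies, in expected time $D^{O(w)}n^wN$. If $\cG$ is promised to be generated by stabilizers whose supports are minimal sets, the first two patterns suffice.
\end{theorem}

By Lemma \ref{lem:ldpc}, this applies to every qLDPC code with $d>w$. The two-pattern case includes all such codes whose generators are stabilizers of least weight, for instance a toric code after an unknown permutation of its qubits and unknown single-qubit Clifford gates.

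\begin{theorem}\label{th:fixed}
Let $1\le m\le\ln n$, and choose $m$ patterns with independent, uniformly random axes. Algorithm 2 learns any $(w,D)$-sparse code with probability at least $2/3$ from
\begin{equation}
N=O\big(m\,n^{2/m}\ln^{2w-1}n\big)
\end{equation}
copies. In particular, a single pattern suffices with polynomially many copies.
\end{theorem}

\subsection{Lower Bounds on Patterns and Copies}\label{sec:lower}

With few patterns, many qubits are always measured along nearly the same axes. A learner who does not know the connectivity cannot keep two such qubits out of a common check. Two lemmas make this precise.

\begin{lemma}\label{lem:collision}
Let each of $2\ell$ qubits have one of $T$ types, where $\ell\ge256T$. Arrange them at random into ordered pairs $(u_1,v_1),\dots,(u_\ell,v_\ell)$, with probability proportional to $\prod_j\omega_j(u_j,v_j)$, where all weights $\omega_j(u,v)$ lie in $[0.9,1.1]$. Except with probability $e^{-\ell/(64T)}<0.02$, at least $\ell/(16T)$ of the pairs consist of two qubits of the same type.
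\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $\rho,\rho'$ be states and $0\le\epsilon\le\pi/2$. Consider patterns with the following property: after one axis is rotated through an angle of at most $\epsilon$, the two states have the same outcome distribution. If $N$ copies are measured in such patterns, selected adaptively, then the records for $\rho$ and $\rho'$ have total variation distance at most $\epsilon\sqrt N$.
\end{lemma}

\begin{theorem}\label{th:lower}
Suppose a learner succeeds with probability at least $2/3$ on every code that satisfies the hypotheses of Lemma \ref{lem:ldpc}, for some $w,\Delta\ge2$.
\begin{enumerate}
\item[(a)] It needs $N=\Omega(\log n)$ copies, whatever it measures.
\item[(b)] If it is nonadaptive with $m$ patterns, it needs $N=\Omega(n^{2/m})$ copies.
\item[(c)] If it uses only Pauli patterns, it needs $m=\Omega(\log n)$, even with adaptivity and unlimited copies.
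\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:two}
A two-pattern learner that succeeds with probability at least $2/3$ on every $(4,3)$-sparse code needs $N=\Omega(n/\sqrt{\ln n})$ copies, even if it is adaptive.
\end{theorem}

The hard instances in Theorem \ref{th:lower} are stabilizer states. Placing one on half of the qubits and a fixed good qLDPC code \cite{panteleev} on the other half shows that, for large enough constants $w,\Delta$, the bounds persist under a promise of linear rate and distance. The hard instances in Theorem \ref{th:two} have distance one, so that theorem does not rule out two patterns under the promise $d>w$.

We now compare these bounds with earlier work. Theorem \ref{th:lower}(a) is the standard counting bound, used for graph states in Ref.~\cite{ouyang}. A random Pauli pattern matches a given generator with probability at least $3^{-w}$, so the approach of Ref.~\cite{leitch} can be run with $O(3^w\log n)$ patterns. Part (c) shows that no adaptive choice of Pauli patterns improves this dependence on $n$. The instances in part (b) are determined by their two-qubit marginals to constant accuracy, so the nine-pattern scheme for two-qubit marginals in Ref.~\cite{hansenne} needs $\Omega(n^{2/9})$ copies. The use of random axes in Theorem \ref{th:fixed} comes from that work, which also uses known connectivity to reduce the number of Pauli settings. Few patterns are also known to suffice when the relevant local bases are given. The all-$X$ and all-$Z$ patterns cover the generators of a CSS code, and one pattern learns a bipartite graph state with known bipartition \cite{defrancesco}. Measurements with a common axis on all qubits have been used to certify certain known graph states \cite{mao}. In Theorem \ref{th:three}, neither the connectivity nor the local bases are given.

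\section{Technical Details: Algorithms and Proofs}\label{sec:method}

We give the two algorithms explicitly and then prove the statements in order. A superscript $b$ indicates the pattern $\ba^b$ from which an estimate was obtained.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Choosing the Three Patterns}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State $\gamma\gets\eta^w$ and $r\gets\lceil200\lambda^{-2w}\gamma^{-2}\ln(6n^w/\delta)\rceil$
\State Let every axis of $\ba^1$ be $(1,1,1)/\sqrt3$; measure $r$ copies
\State Declare minimal the inclusion-minimal sets $A$ with $|\widehat W^1_A|>3^{-w/2}/2$; compute the clusters
\State Find $\ba^2$ separating all clusters; measure $r$ copies
\State Accept $A$ if $|\widehat W^2_A-\widehat W^2_L\widehat W^2_R|>\gamma/2$ for every clean cut $A=L\sqcup R$
\State Find $\ba^3$ separating all accepted sets; measure $r$ copies
\State Run Algorithm 2 on $\ba^3$ with threshold $\gamma$
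\end{algorithmic}
\smallskip\hrule

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Reconstructing the Stabilizer Group}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\Require Patterns $\ba^b$, estimates $\widehat W_A^b$, threshold $\gamma$
\For{each $A$, in order of increasing size}
\State $\cH_A\gets$ group generated by the groups found for proper subsets of $A$
\State $\widehat E_A^b\gets\widehat W_A^b-\sum_{h\in\cH_A,\ \supp h=A}h(\ba^b)$
\If{$\max_b|\widehat E_A^b|\le\gamma/2$}
\State $\cG_A\gets\cH_A$
\Else
\State $\cG_A\gets$ an extension $\cK$ that minimizes $\max_b|\widehat E_A^b-E_\cK(\ba^b)|$
\EndIf
\EndFor
\State \Return $\bigcup_A(\cG_A\setminus\cH_A)$
\end{algorithmic}
\smallskip\hrule\medskip

We use two consequences of Definition \ref{def:sparse}. First, every stabilizer is a product of irreducible stabilizers with disjoint supports. So if $A=L\sqcup R$ and no edge of $\Gamma$ joins $L$ to $R$, then
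\begin{equation}\label{eq:split}
\cG_A=\cG_L\times\cG_R,\qquad W_A=W_LW_R .
\end{equation}
In particular, essential sets are connected, and therefore so are clusters. Second, a given qubit lies in at most $D^{2q}$ connected sets of size $q$. Indeed, traversing a spanning tree exhibits each such set as the vertex set of a walk of length $2(q-1)$ from that qubit.

We also use one statistical estimate. By Eq.~\eqref{eq:W}, the parity $\prod_{i\in A}s_i$ of each copy has mean $\lambda^{|A|}W_A(\ba)$ conditional on all earlier outcomes. By Lemma \ref{lem:ldpc}, this remains true for arbitrary codewords when $d>w$. The Azuma--Hoeffding inequality gives
\[
\Pr(|\widehat W_A-W_A|>\tau)\le2\exp(-r\lambda^{2w}\tau^2/2).
\]
There are at most $n^w$ sets $A$. Hence, for $m$ possibly adaptive patterns, all estimates are accurate to $\gamma/10$ with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:r}
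r\ge200\lambda^{-2w}\gamma^{-2}\ln(2mn^w/\delta).
\end{equation}

\subsection{Proof of Lemma \ref{lem:ldpc}}
\begin{proof}
Join two qubits when some generator acts on both. This graph has degree at most $w\Delta$. Let $P\in\cG$ have weight at most $w$, and let $P'$ be its restriction to one connected component of its support. Each generator meets at most one component and commutes with $P$, so it commutes with $P'$. Since $d>w$, one of $\pm P'$ is in $\cG$. Thus $P$ is irreducible only if its support is connected.

The second claim uses only $d>w$. A Pauli operator of weight at most $w$ either lies in $\pm\cG$ or anticommutes with a stabilizer. Its expectation is therefore the same, $\pm1$ or $0$, in every codeword.
\end{proof}

\subsection{Proof of Lemma \ref{lem:structure}}
\begin{proof}
Identify subsets of $A$ with vectors in $\mathbb F_2^A$, and let $V_A$ be the span of the minimal sets inside $A$. Let $\cL_A$ consist of $0$ and the following forms:
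\begin{enumerate}
\item[(i)] sums of one or three monomials $P(\ba)$ with $\supp P=A$;
\item[(ii)] forms $\sum_{h\in\cH}(Ph)(\ba)$, where $\cH$ is a stabilizer group that uses at most one nonidentity letter on each qubit, the supports of its elements are exactly $V_A$, the Pauli operator $P$ commutes with $\cH$, and every $Ph$ has support $A$.
\end{enumerate}
Put $q=|A|$. There are $2\cdot3^q\le6^q$ Pauli operators with support $A$. A group $\cH$ in (ii) is fixed by one letter per qubit and one sign per basis vector of $V_A$, giving at most $6^q$ choices. Thus $|\cL_A|\le1+6^q+216^q+36^q\le2^{9q}$.

Let $\cK\ne\cH_A$ be an extension. For $i\in A$, the letter at $i$ defines a homomorphism $\pi_i:\cK\to\mathbb F_2^2$. Its kernel lies in $\cH_A$, because all other elements of $\cK$ have support $A$. Hence
\begin{equation}\label{eq:index}
[\pi_i(\cK):\pi_i(\cH_A)]=[\cK:\cH_A]>1\quad\text{for all } i\in A.
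\end{equation}
If $\cH_A=\{I\}$, this gives $|\cK|\in\{2,4\}$, so $E_\cK$ has type (i). This also proves (b).

Suppose now that $\cH_A\ne\{I\}$. By Eq.~\eqref{eq:index}, $|\pi_i(\cH_A)|\le2$ for every $i$, so $\cH_A$ uses at most one nonidentity letter on each qubit. Equality holds for some $i$, so the index is two and $\cK=\cH_A\cup P\cH_A$ for some $P$. Also, $h\mapsto\supp h$ is an injective homomorphism from $\cH_A$ to $\mathbb F_2^A$.

The image of this map is $V_A$. To see this, note that $A$ is not minimal, so each minimal set inside $A$ is a proper subset and is the support of an element of $\cH_A$. Conversely, the support of any nonidentity $h\in\cH_A$ contains a minimal set, and multiplying by the corresponding element deletes that set from the support. By induction on the weight, $h$ is a product of stabilizers with minimal supports. Therefore $E_\cK$ has type (ii), which completes (a) and proves the first claim of (c).

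Finally, take $\cK=\cG_A$. We have $V_A=\bigoplus_CV_C$ over the clusters of $A$. So $\cH_A$ is the direct product of its subgroups $\cH^C$ with supports in $V_C$. Write $P=\bigotimes_CP_C$, putting the sign in any one factor. Then
\[
E_A=\prod_CF_C,\qquad F_C=\sum_{h\in\cH^C}(P_Ch)(\ba).
\]
Each $h\in\cH^C$ commutes with $P$, hence with $P_C$, and $P_Ch$ has support $C$ because $Ph$ has support $A$. Thus $F_C$ is a form of type (ii) in $\cL_C$. It is nonzero because distinct $h$ give distinct monomials.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smallball}}
\begin{proof}
Choose coordinate vectors $e_1,\dots,e_q$ with $|F(e_1,\dots,e_q)|\ge1$, and put
\[
F_j=F(a_1,\dots,a_j,e_{j+1},\dots,e_q).
\]
By linearity, $F_j=v_j\cdot a_j$ for a vector $v_j$ that depends only on $a_1,\dots,a_{j-1}$. One coordinate of $v_j$ is $F_{j-1}$, so $|v_j|\ge|F_{j-1}|$. The component of a uniformly random unit vector of $\mathbb R^3$ along any fixed direction is uniform on $[-1,1]$. Hence $|F_j|=|v_j|U_j$, where $U_j$ is uniform on $[0,1]$ conditional on $a_1,\dots,a_{j-1}$. It follows that $|F|\ge U_1\cdots U_q$ with independent $U_j$.

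Since $\mathbb E\,U_j^{-1/2}=2$, Markov's inequality gives the first bound. Since $-\sum_j\ln U_j$ is a sum of $q$ independent unit exponentials,
\[
\Pr(U_1\cdots U_q<\gamma)=\gamma\sum_{j=0}^{q-1}\frac{\ln^j(1/\gamma)}{j!},
\]
which gives the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:separate}}
\begin{proof}
We use the algorithmic local lemma of Moser and Tardos \cite{moser}. Consider finitely many events determined by independent variables, and suppose there are numbers $\mu(B)\in(0,1)$ with
\begin{equation}\label{eq:lll}
\Pr(B)\le\mu(B)\prod_{B'}(1-\mu(B'))
\end{equation}
for every event $B$, where $B'$ runs over the other events that share a variable with $B$. Then repeatedly resampling the variables of an event that occurs reaches an assignment where none occurs, after at most $\sum_B\mu(B)/(1-\mu(B))$ resamplings in expectation.

Our variables are uniformly random axes. For each $A$ in the family and each pair of distinct $F,F'\in\cL_A$, let $B$ be the event $|F(\ba)-F'(\ba)|<\eta^q$, where $q=|A|$. Put $\zeta=2^{-20}D^{-2}$, so that $\eta=(\zeta/4)^2$, and put $\mu(B)=\zeta^q$. Lemma \ref{lem:smallball} gives $\Pr(B)\le(\zeta/2)^q$. The sum of $\mu$ over the events that involve a given qubit is at most
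\[
\sum_{q\ge1}D^{2q}\,2^{18q}\zeta^q=\frac13 .
\]
The right side of Eq.~\eqref{eq:lll} is therefore at least $\zeta^q(2/3)^q$, and the condition holds. The expected number of resamplings is at most $n$, and after each one only $D^{O(w)}$ events need to be checked again.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decode}}
\begin{proof}
Suppose the groups found for all proper subsets of $A$ are correct. Then $\cH_A$ is correct, and $|\widehat E_A^b-E_A(\ba^b)|\le\gamma/10$. If $A$ is not essential, then $E_A=0$ and the first branch is taken. If $A$ is essential, Eq.~\eqref{eq:gap} with $\cK=\cH_A$ gives $\max_b|\widehat E_A^b|\ge0.9\gamma$, so the second branch is taken. There $\cG_A$ fits to within $0.1\gamma$, while every other extension misses by at least $0.9\gamma$. By induction every $\cG_A$ is correct. The output generates all these groups, and hence $\cG$.
\end{proof}

\subsection{Proof of Theorem \ref{th:three}}
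\begin{proof}
By Eq.~\eqref{eq:r} we may assume that all estimates are accurate to $\gamma/10$, where $\gamma=\eta^w<3^{-w/2}$.

\emph{First pattern.} Each stabilizer with support $A$ contributes $\pm3^{-|A|/2}$ to $W_A(\ba^1)$. If $A$ is minimal, the number of contributions is odd by Lemma \ref{lem:structure}(b). Then $|W_A(\ba^1)|\ge3^{-w/2}$, and $A$ passes the threshold in line 3. Conversely, a set that passes has $W_A\ne0$, so it supports a stabilizer and contains a minimal set. Line 3 therefore finds exactly the minimal sets. Clusters are connected, so Lemma \ref{lem:separate} provides $\ba^2$.

\emph{Second pattern.} Since $|W_L|,|W_R|\le1$, the test in line 5 estimates $W_A-W_LW_R$ to within $0.4\gamma$.

If $A$ is disconnected, take a partition $A=L\sqcup R$ with no edge across it. This cut is clean, because minimal sets are connected. By Eq.~\eqref{eq:split}, $A$ is rejected.

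If $A$ is minimal, it has no clean cut and is accepted. If $A$ is essential but not minimal, let $A=L\sqcup R$ be any clean cut. By Lemma \ref{lem:structure}(c), $\cH_A$ is generated by stabilizers supported in $L$ or in $R$, so $\cH_A=\cG_L\times\cG_R$. Its elements contribute exactly $W_LW_R$ to $W_A$. At the pattern $\ba^2$, which separates every cluster, we obtain
\begin{equation}
|W_A-W_LW_R|=\prod_C|F_C|\ge\prod_C\eta^{|C|}\ge\gamma .
\end{equation}
So all essential sets are accepted and all accepted sets are connected. Lemma \ref{lem:separate} then provides $\ba^3$.

\emph{Third pattern.} The pattern $\ba^3$ separates every essential set. By Lemma \ref{lem:structure}(a), Eq.~\eqref{eq:gap} holds, and Lemma \ref{lem:decode} shows that the output generates $\cG$.

The number of copies is $N=3r$. Each of the at most $n^w$ sets costs $O(wN)+2^{O(w)}$ operations, and the two searches take expected time $D^{O(w)}n$. To keep this time bound when the estimates are inaccurate, abort whenever a family passed to Lemma \ref{lem:separate} has more than $D^{2q}$ sets of some size $q$ through one qubit. This count is the only property of connected sets used in that lemma. We also abort if Algorithm 2 produces an invalid stabilizer group.

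For the last claim, a minimal set $A$ is a cluster, so $\ba^2$ separates it. Since $\cH_A=\{I\}$, the extension closest to $\widehat W_A^2$ is $\cG_A$. Under the promise these groups generate $\cG$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}
\begin{proof}
Essential sets are connected. By Lemma \ref{lem:structure}(a), Eq.~\eqref{eq:gap} therefore has to be checked for at most $nM$ pairs $(A,\cK)$, where $M=(2^{10}D^2)^w$. For each pair, $E_A-E_\cK$ is a nonzero form with integer coefficients. By Lemma \ref{lem:smallball} and the independence of the patterns, the probability that some pair fails is at most
\begin{equation}\label{eq:union}
nM\Big[\gamma\big(1+\ln\tfrac1\gamma\big)^{w-1}\Big]^m .
\end{equation}
Take $\gamma=c\,n^{-1/m}(\ln n)^{1-w}$ with $0<c<1$. For $n\ge3$ we have $1+\ln(1/\gamma)\le(1+w+\ln(1/c))\ln n$. If $c=c(w,D)$ is small enough, the bracket is at most $n^{-1/m}/(6M)$, and \eqref{eq:union} is at most $1/6$. By Eq.~\eqref{eq:r} with $\delta=1/6$, it suffices to repeat each pattern $r=O(\gamma^{-2}\ln n)$ times. Lemma \ref{lem:decode} completes the proof.
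\end{proof}

\subsection{Proof of Lemma \ref{lem:collision}}
\begin{proof}
Reveal $\lceil\ell/2\rceil$ pairs one at a time. Before each step there are $s>\ell$ unrevealed qubits. Choose a qubit $u$ of the most frequent type among them, and reveal its position and its partner. For other unrevealed qubits $v,v'$, exchanging $v$ and $v'$ is a bijection between the remaining arrangements that pair $u$ with $v$ and those that pair $u$ with $v'$. It changes two weights, and so changes the probability by a factor of at most $(1.1/0.9)^2<2$. Each candidate is therefore the partner with conditional probability at least $1/(2s)$. At least $s/T-1\ge s/(2T)$ candidates have the type of $u$.

The number of same-type pairs thus stochastically dominates a binomial variable with $\lceil\ell/2\rceil$ trials and success probability $1/(4T)$. Its mean is at least $\ell/(8T)$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-\ell/(64T)}$.
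\end{proof}

\subsection{Proof of Lemma \ref{lem:tilt}}
\begin{proof}
The overlap $\sum_s\sqrt{\nu(s)\nu'(s)}$ of two distributions is the cosine of the angle between the unit vectors $\sqrt\nu$ and $\sqrt{\nu'}$. Rotating one axis through an angle of at most $\epsilon$ has the same effect as applying the inverse rotation $U$ to that qubit. For a purification $\Psi$ of any state, and outcome projectors $\Pi_s$,
\[
\sum_s\|\Pi_s\Psi\|\,\|\Pi_sU\Psi\|\ge|\langle\Psi|U|\Psi\rangle|\ge\cos(\epsilon/2).
\]
So the rotation moves each of the two outcome distributions through an angle of at most $\epsilon/2$. They coincide afterwards, so by the triangle inequality their original overlap is at least $\cos\epsilon$.

This holds conditional on every history. Summing over the copies from last to first shows that the full records have overlap at least $\cos^N\epsilon$. Their total variation distance is at most $\sqrt{1-\cos^{2N}\epsilon}\le\epsilon\sqrt N$.
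\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

In both lower-bound proofs we may set $p=0$, since the learner can add the noise itself. We draw the code at random, bound the average success probability, and may therefore fix the learner's internal randomness. Leftover qubits are prepared in $|0\rangle$.

Given a direction $e$, divide the azimuthal angles around $e$, taken modulo $\pi$, into $Q$ equal \emph{sectors}. Axes parallel to $e$ are assigned to any one sector. Two axes in the same sector can be made coplanar with $e$ by rotating one of them through an angle of at most $\pi/Q$.

\begin{proof}
Let $\ell=\lfloor n/2\rfloor$ and arrange $2\ell$ qubits uniformly at random into ordered pairs. Give each pair $(u,v)$ the maximally entangled state with stabilizer group
\begin{equation}
\{I,\,-X_uY_v,\,-Y_uZ_v,\,-Z_uX_v\}.
\end{equation}
This code has $w=\Delta=2$ and $d=\infty$, and reversing a pair changes it. The outcomes of a pair have probabilities $(1+s_us_v\kappa_{uv})/4$, where $\kappa_{uv}=-(x_uy_v+y_uz_v+z_ux_v)$. We have
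\begin{equation}\label{eq:cross}
\kappa_{vu}-\kappa_{uv}=(a_u\times a_v)\cdot(1,1,1).
\end{equation}

(a) There are $(2\ell)!/\ell!\ge\ell^\ell$ equally likely codes. For any measurement $\{M_\cG\}$ on $N$ copies, $\sum_\cG\operatorname{tr}(M_\cG\rho_\cG^{\otimes N})\le\operatorname{tr}I=2^{nN}$. The success probability is at most $2^{nN}/\ell^\ell$, which gives $N=\Omega(\log n)$.

(b) Use $Q=\lceil20\pi\sqrt N\rceil$ sectors around $(1,1,1)$. The type of a qubit is its list of sectors in the $m$ patterns, so $T=Q^m$. Suppose $\ell\ge256Q^m$. By Lemma \ref{lem:collision}, some pair has equal types, except with probability $0.02$. Reveal all the unordered pairs, and the order of every pair except the first with equal types. Two equally likely codes remain. By Eq.~\eqref{eq:cross} and Lemma \ref{lem:tilt}, their records have total variation distance at most $\pi\sqrt N/Q\le0.05$. The success probability is at most $0.02+1.05/2<2/3$. Hence $Q^m>\ell/256$, and since $Q\le64\sqrt N$,
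\begin{equation}
N\ge2^{-12}(\ell/256)^{2/m}.
\end{equation}

(c) Whenever the learner names a new Pauli pattern, reveal every ordered pair whose two qubits receive different letters. An unrevealed pair has $\kappa_{uv}=0$ in all patterns named so far, so its outcomes are uniform. The learner can therefore simulate any number of copies from the revealed pairs, and we may assume that it sees nothing else.

Group the unrevealed qubits into classes by the sequence of letters they have received. The codes consistent with the transcript are exactly those that contain the revealed pairs and pair all other qubits within their classes. Thus the ordered pairing of each class is conditionally uniform.

Let $\ell_b$ be the number of pairs in the largest class after $b$ patterns, so $\ell_0=\ell$. If $\ell_b\ge768$, apply Lemma \ref{lem:collision} to that class, with the letter in the next pattern as the type. Except with probability $e^{-\ell_b/192}$, at least $\ell_b/48$ of its pairs stay unrevealed. They fall into at most three classes, so $\ell_{b+1}\ge\ell_b/144$.

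If $\ell\ge768\cdot144^m$, some pair therefore survives all $m$ patterns, except with probability at most $\sum_{j\ge1}\exp(-4\cdot144^j)<0.02$. The order of that pair is still uniform, so the success probability is at most $0.52$. Hence $m>\log_{144}(\ell/768)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}
\begin{proof}
We may give the learner $N$ copies in its first pattern, followed by $N$ copies in its second. Let $\ell=\lfloor n/4\rfloor$, and fix two disjoint sets of $2\ell$ qubits. Arrange them independently and uniformly into ordered pairs $(e_j,f_j)$ and $(u_j,v_j)$ respectively, for $j=1,\dots,\ell$. Put the code \eqref{eq:gadget} on each block $(e_j,f_j,u_j,v_j)$. The resulting code is $(4,3)$-sparse. Different blocks have independent outcomes, and a block $(e,f,u,v)$ has outcome probabilities
\begin{equation}\label{eq:block}
\tfrac1{16}\big[1-s_es_fz_ez_f+s_es_fs_us_v(x_ey_f-y_ex_f)x_uz_v\big].
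\end{equation}
Put $Q=\lceil200\sqrt{N\ln n}\rceil$ and $Q'=\lceil20\pi\sqrt N\rceil$. It suffices to show that the success probability is below $2/3$ whenever $\ell\ge4096\,QQ'$.

\emph{Many blocks are nearly invisible in the first pattern.} Use $Q$ sectors around the $z$ axis, and put $\epsilon=\pi/Q$. Call block $j$ \emph{dark} if the first pattern puts $e_j$ and $f_j$ in the same sector. By Lemma \ref{lem:collision}, there are $t\ge\ell/(16Q)\ge256Q'$ dark blocks, except with probability $0.02$. Reveal all pairs $(e_j,f_j)$, and the pairs $(u_j,v_j)$ of all blocks that are not dark. The remaining set $V$ of $2t$ qubits is arranged uniformly among the dark blocks.

For a dark block,
\[
|x_ey_f-y_ex_f|\le\epsilon\sqrt{(1-z_e^2)(1-z_f^2)}\le\epsilon(1-|z_ez_f|).
\]
So \eqref{eq:block} equals $\tfrac1{16}(1-s_es_fz_ez_f)(1+\xi_j(u,v))$, where
\[
\xi_j(u,v)=\beta_j\,s_us_v\,x_uz_v .
\]
Here $\beta_j$ is a known function of $s_{e_j}s_{f_j}$ with $|\beta_j|\le\epsilon$. For every dark $j$ and all distinct $u,v\in V$, let $\omega_j(u,v)$ be the product of $1+\xi_j(u,v)$ over the first $N$ copies. These weights are functions of the observed data. By Bayes' rule, the posterior probability of an arrangement of $V$ is proportional to $\prod_{j\text{ dark}}\omega_j(u_j,v_j)$.

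\emph{All the weights are close to one.} Fix the true code. The outcomes $s_{u_i},s_{v_i}$ of block $i$ are jointly uniform and independent of all other blocks. Hence $\mathbb E\,\xi_j(u,v)=0$ unless $\{u,v\}=\{u_j,v_j\}$. In that case, let $\mathbb E_0$ denote expectation under $\tfrac1{16}(1-s_es_fz_ez_f)$. Then $\mathbb E_0\,\xi_j(u,v)=0$, and so
\[
|\mathbb E\,\xi_j(u,v)|=|\mathbb E_0[\xi_j(u,v)\,\xi_j(u_j,v_j)]|\le\epsilon^2 .
\]
Also $|\ln(1+\xi)-\xi|\le\epsilon^2$ for $|\xi|\le\epsilon\le1/2$. Hoeffding's inequality and a union bound over at most $n^3$ triples $(j,u,v)$ give
\begin{equation}
|\ln\omega_j(u,v)|\le2N\epsilon^2+\epsilon\sqrt{8N\ln n}<0.05
\end{equation}
for all triples, except with probability $2/n<0.02$. On this event, which is determined by the revealed information and the data, every weight lies in $[0.9,1.1]$.

\emph{The second pattern leaves one block unresolved.} Condition on such data, which fix the second pattern. Give each qubit of $V$ the type of its second axis among $Q'$ sectors around the $y$ axis. By Lemma \ref{lem:collision}, applied to the posterior, some dark block has $u_j$ and $v_j$ of the same type, except with probability $0.02$. Reveal every unordered pair $\{u_j,v_j\}$, and the order of all but the first such pair. Two distinct codes remain, each with posterior probability at most $0.55$.

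If $a_u$ and $a_v$ are coplanar with the $y$ axis, then $x_uz_v=x_vz_u$, and \eqref{eq:block} is the same for both orders. By Lemma \ref{lem:tilt}, the records of the second pattern have total variation distance at most $\pi\sqrt N/Q'\le0.05$. The overall success probability is at most $0.06+0.55\cdot1.05<2/3$.
\end{proof}

\section{Conclusions}

Three product bases and logarithmically many noisy codewords identify any qLDPC code whose distance exceeds its check weight. The reason that three suffice for every check weight is that a stabilizer can be hidden only by cancellations within clusters of minimal supports, and one common measurement axis reveals all of those. Restricting to Pauli bases forces logarithmically many patterns, and fixing a constant number of patterns in advance forces polynomially many copies. For sparse codes, the optimal number of copies falls from nearly linear to logarithmic exactly at the third pattern.

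Our constants are not optimized, and the factor $D^{O(w)}$ in Theorem \ref{th:three} is far larger than the $3^w$ obtained with a new random Pauli pattern for every copy. It would be useful to know how much of this gap is necessary. We also do not know whether two patterns and $O(\log n)$ copies suffice for all qLDPC codes with $d>w$, as they do when the generators have minimal supports.

\end{document}
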